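\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Ex}{Example}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Partial Reflection and the Stability of Agreement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Brandenburger (2026) prove an Agreement Theorem for finite conditional probability spaces under $1$-closedness, local consistency, and certainty reflection. We keep the first two hypotheses and ask how much reflection is needed for agreement to survive rounding. Suppose each agent gives probability at least $r$ to her own assessment of any event being what it is. Exact agreement holds for every $r$, including $r=0$. But if the two assessments are commonly certain only up to intervals of total length $\delta>0$, the supremum of the distance between the intervals is exactly $(1-r)\delta/\max\{\delta,2r-1\}$. Agreement is therefore stable, uniformly over finite models, if and only if $r>1/2$. For agents with at most $n$ information atoms, we find the best constant in a bound that is linear in $\delta$. It is bounded for $r>1/2$, asymptotic to $\sqrt n/2$ for $r=1/2$, and exponential in $n$ for $r<1/2$. The same threshold governs common $p$-belief. As $p\to1$, worst-case disagreement is asymptotic to $(1-p)/(2r-1)$ for $1/2<r<1$, and tends to $1-r$ for $0<r\le1/2$.
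\end{abstract}

\section{Introduction}\label{sec:1}

The Agreement Theorem of Aumann (1976) tolerates imprecision. If two agents with a common prior and information partitions commonly know that their probabilities of an event lie in two intervals, then the intervals meet. If their exact probabilities are only common $p$-belief, then these differ by at most $1-p$ (Monderer and Samet, 1989; Neeman, 1996). This tolerance matters, since probabilities are in practice communicated to a few digits.

Yang and Brandenburger (2026) rebuild the theorem on the conditional probability spaces (CPSs) of R\'enyi (1955). In their finite model, an agent's conditioning events are closed under unions and nonempty intersections, so her information atoms may overlap. They use three hypotheses. Under $1$-closedness, a probability-$1$ subset of a conditioning event is again a conditioning event. Under local consistency, the agents have the same probabilities given the smallest shared conditioning event around the true state. Under certainty reflection, each agent is certain of her own assessments. They leave open whether the third hypothesis is needed.

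It is not needed for exact agreement, as a short argument will show. Its role appears when the assessments are rounded. Say that an agent satisfies \emph{$r$-reflection} if, whenever she assigns probability $q$ to an event, she assigns probability at least $r$ to her doing so. Certainty reflection is the case $r=1$, and $r=0$ is no restriction. Our question is how large $r$ must be for nearly exact common certainty to force near agreement.

Our main result is the following. \textit{Let two agents have $1$-closed CPSs on a finite space that satisfy $r$-reflection and are locally consistent at $\omega$. Suppose it is common certainty at $\omega$ that their probabilities of an event lie in two intervals of total length $\delta>0$. Then the distance between the intervals is at most}
\[
\frac{(1-r)\,\delta}{\max\{\delta,\,2r-1\}},
\]
\textit{and no smaller bound is valid.}

As $\delta\downarrow0$, the bound tends to $0$ if $r>1/2$ and stays at $1-r$ if $r\le1/2$. For instance, agents with a common prior can commonly know that Alice's probability rounds to $0.50$ and that Bob's equals $0.99$, although each always gives at least even odds to her or his own exact beliefs. The threshold has a simple source. An agent's posterior puts weight at least $r$ on states where she has her actual information, and the rest on states where she is better informed. To hold the posterior fixed, a deviation on the latter states must be offset on the former, with a factor that can be as large as $(1-r)/r$. These factors multiply along nested atoms.

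Our second result measures this amplification in models of a given size. For every $n$ and $r$, we find the largest factor by which an agent with $n$ atoms can magnify a rounding error. It is given by a one-line recursion and has three growth regimes: bounded, square-root, and exponential. The proof solves an extremal problem for the M\"obius function of a weighted partially ordered set (poset). Our third result extends the Monderer--Samet--Neeman bound to partial reflection, with the same threshold and with a constant that is sharp as $p\to1$.

The closest earlier work concerns information without partitions. Samet (1990) proves exact agreement under a common prior when knowledge is truthful and positively introspective. Geanakoplos (1989, 2021) and Rubinstein and Wolinsky (1990) show that conclusions involving inequalities, such as the absence of bets, can fail in such structures. The mere possibility of disjoint intervals is thus a known phenomenon. Our contribution is the exact size of the failure and its dependence on reflection. Among recent quantitative results, Pawlowitsch, Schrott, and Toneian (2026) treat intervals and approximate common knowledge when information is a $\sigma$-algebra, and Pacuit and Yang (2025) treat common $p$-belief for plausibility measures on partitions. Reflection is perfect in both settings. Schipper (2026) reports further work by Pacuit and Yang on approximate agreement in non-partitional structures where exact agreement can fail. We know that work only through his description. In our setting, exact agreement always holds, and the issue is its stability.

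On the combinatorial side, Ziegler (1991) shows that the absolute value of the M\"obius function of a bounded poset of given size is maximized by a stack of antichains; see also Kozlov (1999). We need a version in which a weighted sum of M\"obius values is maximized over both the poset and the weights, subject to reflection. Our proof uses the symmetrization idea of Zykov (1949) and Motzkin and Straus (1965).

Section \ref{sec:2} gives the definitions and a first example. Section \ref{sec:3} proves the main result. Section \ref{sec:4} states the results for a bounded number of atoms, which are proved in the Appendix. Section \ref{sec:5} treats common $p$-belief and common knowledge.

\section{Framework}\label{sec:2}

Definitions \ref{def:cps} and \ref{def:closed} are those of Yang and Brandenburger (2026), with their standing closure assumptions built in. Throughout, $\Omega$ is finite and all its subsets are events.

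\begin{Def}\label{def:cps}
A \textbf{CPS} $(\mathcal G,p)$ consists of a family $\mathcal G$ of nonempty events that covers $\Omega$ and is closed under unions and nonempty intersections, together with probability measures $p_G$ on $\Omega$, for $G\in\mathcal G$, such that:
\begin{enumerate}[label=(\roman*)]
\item $p_G(G)=1$;
\item $p_G(E)=p_G(F)\,p_F(E)$ whenever $E\subseteq F\subseteq G$ and $F,G\in\mathcal G$.
\end{enumerate}
\end{Def}

Alice and Bob have CPSs $(\mathcal G_i,p^i)$, for $i=A,B$. The \emph{atom} $m_i(\omega)$ is the smallest member of $\mathcal G_i$ containing $\omega$, and $m(\omega)$ is the smallest member of $\mathcal G_A\cap\mathcal G_B$ containing $\omega$. A nonempty event belongs to $\mathcal G_i$ exactly when it contains $m_i(s)$ for each of its states $s$. We abbreviate $p^i_{m_i(\omega)}$ to $p^i_\omega$.

\begin{Def}\label{def:closed}
A CPS is \textbf{$1$-closed} if $E\subseteq G\in\mathcal G$ and $p_G(E)=1$ imply $E\in\mathcal G$. Two CPSs are \textbf{locally consistent} at $\omega$ if $p^A_{m(\omega)}=p^B_{m(\omega)}$.
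\end{Def}

For brevity, an \emph{admissible model} is a pair of $1$-closed CPSs on a finite space, together with a state $\omega$ at which they are locally consistent. If both CPSs come from conditioning one measure of full support, the model is admissible at every state.

\begin{Def}\label{def:reflection}
Let $r\in[0,1]$. Agent $i$ satisfies \textbf{$r$-reflection} if, for all events $E$ and states $s$:
\[
p^i_s\bigl(\{t\in\Omega: p^i_t(E)=p^i_s(E)\}\bigr)\ge r.
\]
\end{Def}

Next we allow intervals in Yang and Brandenburger's recursion for common certainty. Let $C_i(F)=\{s:p^i_s(F)=1\}$. Given an event $E$ and nonempty compact intervals $I_A,I_B\subseteq\mathbb R$, put:
\begin{align*}
A^0&=\{s:p^A_s(E)\in I_A\}, & B^0&=\{s:p^B_s(E)\in I_B\},\\
A^{n+1}&=A^n\cap C_A(B^n), & B^{n+1}&=B^n\cap C_B(A^n),
\end{align*}
and $C^\infty=\bigcap_{n\ge0}(A^n\cap B^n)$.

\begin{Def}
The intervals $I_A,I_B$ are \textbf{commonly certain} for $E$ at $\omega$ if $\omega\in C^\infty$. Their \textbf{gap} is $\gap(I_A,I_B)=\min\{|q-q'|:q\in I_A,\ q'\in I_B\}$.
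\end{Def}

The gap is the part of a disagreement that the widths of the intervals cannot account for. The following example, of a kind familiar from Geanakoplos (1989), shows that it can be positive.

\begin{Ex}\label{ex:1}
Let both agents condition the uniform measure on $\Omega=\{0,1,2,3\}$. Let $\mathcal G_A$ consist of all events containing $0$, and let $\mathcal G_B=\{\Omega\}$. Alice's atoms are $\{0\}$, $\{0,1\}$, $\{0,2\}$, and $\{0,3\}$. She always gives the true state probability at least $1/2$, so she satisfies $1/2$-reflection. Her probability of $E=\{1,2,3\}$ is either $0$ or $1/2$, while Bob's is $3/4$. The intervals $[0,1/2]$ and $\{3/4\}$ are commonly certain at every state, and their gap is $1/4$.
\end{Ex}

\section{Main Result}\label{sec:3}

We first pass from common certainty to a statement about the whole of $m(\omega)$. Yang and Brandenburger (2026, Lemmas 3 and 4) take this step using certainty reflection. Local consistency can be used in its place.

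\begin{lemma}\label{lem:local}
In an admissible model, let $H=m(\omega)$, let $P=p^A_H=p^B_H$, and let $S$ be the support of $P$. Then:
\begin{enumerate}[label=(\roman*)]
\item $H=S\cup\{\omega\}$, and $p^i_s=P(\cdot\mid m_i(s))$ whenever $s\in H$ and $m_i(s)$ meets $S$;
\item if $\omega\in C^\infty$, then $H\subseteq C^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $S\cup\{\omega\}\subseteq H$ has $P$-probability $1$. By $1$-closedness it belongs to both conditioning families, so it equals $H$. The rest of Part (i) is the chain rule for $m_i(s)\subseteq H$.

For Part (ii), put $J=H\cap C^\infty$. Take $s\in J$ and $t\in m_A(s)\subseteq H$. We claim that $t\in J$. This is clear if $t=\omega$. Otherwise $t\in S$, and Part (i) gives $p^A_s(\{t\})>0$ and $p^B_t(\{t\})>0$. For every $n$, we have $s\in C_A(B^{n+1})$. The first inequality therefore gives $t\in B^{n+1}=B^n\cap C_B(A^n)$, and the second then gives $t\in A^n$. This proves the claim. Hence $J\in\mathcal G_A$, and by symmetry $J\in\mathcal G_B$. Since $\omega\in J$, we get $H\subseteq J$.
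\end{proof}

What matters about a single agent can now be recorded on a poset.

\begin{Def}
An \textbf{$r$-diagram} is a nonempty finite poset $X$ with weights $w:X\to(0,\infty)$ and values $f:X\to[0,1]$ such that:
\[
w(x)\ge rM(x)\quad\text{for all }x,\qquad\text{where } M(x)=\sum_{y\le x}w(y).
\]
Its \textbf{posteriors} $g(x)$ and its \textbf{mean} $\pi$ are:
\begin{equation}\label{eq:g}
g(x)=\frac{\sum_{y\le x}w(y)f(y)}{M(x)},\qquad \pi=\frac{\sum_{y\in X}w(y)f(y)}{\sum_{y\in X}w(y)}.
\end{equation}
\end{Def}

The next two lemmas translate between models and diagrams. Until Section \ref{sec:5}, the first is needed only with $\eta=0$ and $F$ equal to the support.

\begin{lemma}\label{lem:diagram}
Let agent $i$ satisfy $r$-reflection, let $H\in\mathcal G_i$, and put $P=p^i_H$. Let $0\le\eta\le r$ with $\eta<1$. Suppose $F$ is a nonempty subset of the support of $P$, and $P(F\mid m_i(s))\ge1-\eta$ for all $s\in F$. Then, for any event $E$, the atoms $\{m_i(s):s\in F\}$, ordered by inclusion, carry an $\frac{r-\eta}{1-\eta}$-diagram with mean $P(E\mid F)$ and posteriors $P(E\mid F\cap m_i(s))$.
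\end{lemma}

\begin{proof}
Let $X$ be this set of atoms. For $x\in X$, let $T_x=\{t:m_i(t)=x\}\subseteq x$, and put:
\[
w(x)=P(F\cap T_x)>0,\qquad f(x)=P(E\mid F\cap T_x).
\]
The sets $F\cap T_y$ partition $F$, and those with $y\le x$ partition $F\cap x$. So $M(x)=P(F\cap x)$, and the mean and posteriors are as stated.

Take $s\in F\cap T_x$. The chain rule gives $p^i_s(T_x)=P(T_x\mid x)>0$. If $t\in x\setminus T_x$, then $m_i(t)\subsetneq x$. Every state of $m_i(t)$ has its atom inside $m_i(t)$, so $m_i(t)$ misses $T_x$, and $p^i_t(T_x)=0$. Applying $r$-reflection at $s$ to the event $T_x$ therefore yields $P(T_x\mid x)\ge r$. Consequently:
\[
M(x)-w(x)\le P(x\setminus T_x)\le(1-r)P(x)\le\frac{1-r}{1-\eta}\,M(x),
\]
which is the required inequality.
\end{proof}

\begin{lemma}\label{lem:realize}
For $i=A,B$, let $(X_i,w_i,f_i)$ be an $r_i$-diagram, and suppose both have mean $\pi\in(0,1)$. There are a finite model with a full-support common prior and an event $E$ such that agent $i$ has $|X_i|$ atoms and satisfies $r_i$-reflection, and the probabilities she assigns to $E$ are the posteriors of her diagram.
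\end{lemma}

\begin{proof}
Scale each $w_i$ to have total weight $1$. On $X_A\times X_B\times\{0,1\}$, define:
\[
P(x,y,1)=w_A(x)w_B(y)\frac{f_A(x)f_B(y)}{\pi},\qquad
P(x,y,0)=w_A(x)w_B(y)\frac{(1-f_A(x))(1-f_B(y))}{1-\pi}.
\]
Let $\Omega$ be the support of $P$, and let $E$ be the event that the last coordinate is $1$. The event that the first coordinate is $x$ has probability $w_A(x)$, and given this event, $E$ has probability $f_A(x)$.

Let $\mathcal G_A$ consist of the preimages of the nonempty down-sets of $X_A$. At a state with first coordinate $x$, Alice's atom is the preimage of $\{x':x'\le x\}$, and her probability of $E$ is $g_A(x)$. All states with first coordinate $x$ have this same atom, and she gives them probability $w_A(x)/M_A(x)\ge r_A$. This implies $r_A$-reflection. Treat Bob in the same way, using the second coordinate.
\end{proof}

Define $D(r,0)=0$ and, for $\delta>0$:
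\[
D(r,\delta)=\frac{(1-r)\,\delta}{\max\{\delta,\,2r-1\}}.
\]
The upper bound below is a diagonal-dominance argument, in the spirit of Varah (1975).

\begin{lemma}\label{lem:upper}
Suppose two $r$-diagrams have the same mean, and their posteriors lie in intervals $I_A,I_B$ of lengths at most $\delta_A,\delta_B$. Then $\gap(I_A,I_B)\le D(r,\delta_A+\delta_B)$.
\end{lemma}

\begin{proof}
Let $\pi$ be the mean. If all posteriors of a diagram equal $q$, induction up the poset shows that $f\equiv q$, so $\pi=q$. This settles the case $\delta_A+\delta_B=0$.

Otherwise, we may assume that $\alpha=\max I_A$ is less than $\beta=\min I_B$. Let $U$ and $L$ be the largest and smallest values of $f$ in Alice's diagram. The posterior $g(x)$ is an average of values in $[L,U]$, in which $f(x)$ has weight at least $r$. At points $x$ and $y$ with $f(x)=U$ and $f(y)=L$, we get:
\begin{equation}\label{eq:extremes}
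g(x)\ge rU+(1-r)L,\qquad g(y)\le rL+(1-r)U.
\end{equation}
The first inequality gives $\alpha\ge r\pi$. Applied to Bob's diagram with $1-f$ in place of $f$, it gives $1-\beta\ge r(1-\pi)$. Hence $\beta-\alpha\le1-r$.

If $r>1/2$, subtracting the inequalities in (\ref{eq:extremes}) gives $(2r-1)(U-L)\le\delta_A$. Thus:
\[
\pi-\alpha\le U-g(x)\le(1-r)(U-L)\le\frac{(1-r)\delta_A}{2r-1}.
\]
In the same way, $\beta-\pi\le(1-r)\delta_B/(2r-1)$. Adding these two inequalities completes the proof.
\end{proof}

The extremal examples are built in layers. Let $0<r<1$ and $\rho=r/(1-r)$. The \emph{tower} with widths $a_0,\dots,a_k$ has $a_j$ elements in layer $j$, with $x<y$ exactly when $x$ is in a lower layer than $y$. Elements of layer $0$ have weight $1$. Elements of layer $j\ge1$ have weight $\rho W_{j-1}$, where $W_j$ denotes the total weight of layers $0,\dots,j$. For $x$ in layer $j\ge1$, we then have:
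\begin{equation}\label{eq:tower}
W_j=(1+\rho a_j)W_{j-1},\qquad M(x)=(1+\rho)W_{j-1},\qquad g(x)=rf(x)+(1-r)u_{j-1},
\end{equation}
where $u_j$ is the weighted mean of $f$ over layers $0,\dots,j$. In particular, $w(x)=rM(x)$ above layer $0$, so any values in $[0,1]$ make the tower an $r$-diagram. Write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:tower}
Let $r,\pi,v\in(0,1)$, and let $J$ be an open interval containing the two points:
\[
t=r\pi+(1-r)v,\qquad t'=t-(2r-1)^+(\pi-v).
\]
There is a $k$ such that, for all large $a$, the tower with $k+1$ layers of width $a$ carries an $r$-diagram with mean $\pi$ and all posteriors in $J$. On each layer the posterior is constant, and it converges to a point of $J$ as $a\to\infty$.
\end{lemma}

\begin{proof}
Put $\sigma=\min\{1,\rho\}$, $h=(\pi-v)/(1+\sigma)$, and $u=\pi-h$. Then $v=u-\sigma h$ and $r-(1-r)\sigma=(2r-1)^+$. The points $t,t'$ are $u\pm(2r-1)^+h$. Define:
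\[
u_j=u+\frac jk(-\sigma)^{k-j}h,\qquad j=0,\dots,k.
\]
These numbers lie between $v$ and $\pi$, with $u_0=u\in J$ and $u_k=\pi$. For $j\ge1$:
\[
ru_j+(1-r)u_{j-1}=u+(-\sigma)^{k-j}h\Bigl[(2r-1)^+\frac jk+\frac{(1-r)\sigma}{k}\Bigr].
\]
This is within $1/k$ of the segment joining $t$ and $t'$. Fix $k$ so large that all these points lie in $J$.

Set $f=u_0$ on layer $0$, and $f=u_j+(u_j-u_{j-1})/(\rho a)$ on layer $j\ge1$. These values lie in $(0,1)$ for large $a$. By induction and the first identity in (\ref{eq:tower}), the mean of $f$ over layers $0,\dots,j$ is indeed $u_j$. So the diagram has mean $\pi$. Its posterior is $u_0$ on layer $0$ and converges to $ru_j+(1-r)u_{j-1}$ on layer $j\ge1$.
\end{proof}

\begin{theorem}\label{thm:main}
Fix $r\in[0,1]$ and $\delta_A,\delta_B\ge0$. Consider all admissible models in which both agents satisfy $r$-reflection, and all intervals $I_A,I_B$ of lengths at most $\delta_A,\delta_B$ that are commonly certain at $\omega$ for some event. Then:
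\[
\sup\,\gap(I_A,I_B)=D(r,\delta_A+\delta_B).
\]
The supremum is unchanged if we require a full-support common prior and $A^0=B^0=\Omega$.
\end{theorem}

\begin{proof}
Let $H,P,S$ be as in Lemma \ref{lem:local}. By that lemma, $P(E\mid m_i(s))\in I_i$ for all $s\in S$. Lemma \ref{lem:diagram}, with $F=S$ and $\eta=0$, gives two $r$-diagrams with mean $P(E)$ and posteriors in $I_A$ and $I_B$. Lemma \ref{lem:upper} gives the upper bound.

For the lower bound, put $\delta=\delta_A+\delta_B$. There is nothing to prove if $\delta=0$ or $r=1$. The case $r=0$ follows by letting $r\downarrow0$. So assume $\delta>0$ and $0<r<1$. Choose $\theta$ with $0<\theta<\delta/\max\{\delta,2r-1\}$, and put $h_i=\theta\delta_i/\delta$. Since $h_A+h_B<1$, there is a $\pi$ with $h_A<\pi<1-h_B$.

If $\delta_i=0$, give agent $i$ the one-element diagram with value $\pi$, and let $I_i=\{\pi\}$. If $\delta_i>0$, then $(2r-1)^+h_i<\delta_i$. In that case, for small $\gamma>0$, use the relevant one of the intervals:
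\begin{align*}
I_A&=[\alpha-\delta_A,\alpha], & \alpha&=\pi-(1-r)h_A+\gamma,\\
I_B&=[\beta,\beta+\delta_B], & \beta&=\pi+(1-r)h_B-\gamma.
\end{align*}
Lemma \ref{lem:tower} applies to the interior of $I_A$ with $v=\pi-h_A$, and to the interior of $I_B$ with $v=\pi+h_B$. We obtain two $r$-diagrams with mean $\pi$ and posteriors in $I_A$ and $I_B$. Lemma \ref{lem:realize} turns them into a model with $A^0=B^0=\Omega$, in which:
\[
\min I_B-\max I_A\ge(1-r)\theta-2\gamma.
\]
The right-hand side can be made arbitrarily close to $D(r,\delta)$.
\end{proof}

The case $r=\delta_A=\delta_B=0$ is Theorem 1 of Yang and Brandenburger (2026) with certainty reflection removed. This answers the first question in their Section 5.3.

\begin{Ex}\label{ex:2}
Apply Lemma \ref{lem:tower} with $r=1/2$, $\pi=0.99$, $v=0.01$, and $J=(0.495,0.505)$, and give Bob no information. At every state, Alice's probability of $E$ rounds to $0.50$ and Bob's is $0.99$. With intervals of the same lengths, $0.6$-reflection would limit the gap to $D(0.6,0.01)=0.02$.
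\end{Ex}

\section{Amplification with a Bounded Number of Atoms}\label{sec:4}

Theorem \ref{thm:main} places no limit on the size of the model. We now ask how much a given number of atoms can magnify a rounding error.

\begin{Def}
For $r\in[0,1]$, the \textbf{amplification constants} $\Lambda_n=\Lambda_n(r)$ are given by $\Lambda_1=0$ and:
\begin{equation}\label{eq:rec}
\Lambda_n=\max_{a=1,\dots,n-1}\ b_a\,(1+\Lambda_{n-a}),\qquad\text{where } b_a=\frac{(1-r)(a-1)}{1+r(a-1)}.
\end{equation}
\end{Def}

Induction shows that $\Lambda_n(r)$ is nondecreasing in $n$ and continuous in $r$. The recursion describes the effect of putting a new layer of width $a$ on a tower. The next theorem says that no other arrangement of atoms does better. It also allows the agents different degrees of reflection.

\begin{theorem}\label{thm:finite}
In an admissible model, suppose agent $i$ satisfies $r_i$-reflection and has at most $n_i$ atoms contained in $m(\omega)$. If intervals $I_A,I_B$ of lengths $\delta_A,\delta_B$ are commonly certain at $\omega$ for some event, then:
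\begin{equation}\label{eq:finite}
\gap(I_A,I_B)\le\Lambda_{n_A}(r_A)\,\delta_A+\Lambda_{n_B}(r_B)\,\delta_B.
\end{equation}
Whenever $r_i>0$ and $\delta_i\le r_i/(3+6\Lambda_{n_i}(r_i))$ for both $i$, equality holds in some such model with a full-support common prior. For all $r_i\in[0,1]$, neither coefficient in (\ref{eq:finite}) can be lowered.
\end{theorem}

\begin{theorem}\label{thm:growth}
The amplification constants have three regimes:
\begin{enumerate}[label=(\roman*)]
\item if $r>1/2$, then $\Lambda_n\to(1-r)/(2r-1)$;
\item if $r=1/2$, then $\lfloor\sqrt n\rfloor\le1+2\Lambda_n\le\sqrt n$;
\item if $r<1/2$, then $\Lambda_n=\Theta(\lambda^n)$ as $n\to\infty$, where $\lambda=\max_{a\ge1}b_a^{1/a}>1$.
\end{enumerate}
\end{theorem}

At $r=0$ we have $\lambda=4^{1/5}$, the growth rate in Ziegler's (1991) unweighted problem. For fixed $0<r<1/2$, the two theorems produce a gap bounded away from zero from intervals whose length is exponentially small in $n$. The number of digits needed to guarantee near agreement then grows linearly in the number of atoms.

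\paragraph{Examples 1 and 2 contd.}
\textit{Since $\Lambda_4(1/2)=1/2$, Example \ref{ex:1} attains equality in (\ref{eq:finite}). It is the tower with widths $1,3$. More generally, the proof shows that the tower with widths $1,3,5,\dots,2k-1$ is extremal for $r=1/2$ and $n=k^2$. In Example \ref{ex:2}, we must have $0.485\le0.01\,\Lambda_n(1/2)$, so Alice needs at least $98^2$ atoms.}

\section{Discussion}\label{sec:5}

We close with a second notion of approximation, the relation to knowledge, and the questions left open.
\vspace{0.1in}

\noindent\textbf{5.1 Common $p$-Belief} One can keep the probabilities exact and weaken certainty. Put $p=1-\eta$ and $I_i=\{q_i\}$. Following Monderer and Samet (1989), say that $q_A,q_B$ are \emph{common $(1-\eta)$-belief} at $\omega$ if there is an event $F\ni\omega$ such that:
\[
p^i_s(F)\ge1-\eta\quad\text{and}\quad p^i_s(A^0\cap B^0)\ge1-\eta\qquad\text{for all }s\in F\text{ and }i=A,B.
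\]
Let $\Delta(r,\eta)$ be the supremum of $|q_A-q_B|$ under this condition, over all events and all admissible models in which both agents satisfy $r$-reflection.

\begin{theorem}\label{thm:belief}
If $0<\eta<r\le1$, then:
\begin{equation}\label{eq:bup}
\Delta(r,\eta)\le\eta+\frac{2\eta(1-r)}{\max\{2\eta,\,2r-1-\eta\}}.
\end{equation}
If $r>0$ and $0<\eta<1-r$, then:
\begin{equation}\label{eq:blow}
\Delta(r,\eta)\ge\eta+\frac{2\eta(1-r-\eta)}{\max\{2\eta,\,2r-1+\eta\}}.
\end{equation}
Hence, as $\eta\downarrow0$, we have $\Delta(r,\eta)\sim\eta/(2r-1)$ for $1/2<r<1$, and $\Delta(r,\eta)\to1-r$ for $0<r\le1/2$.
\end{theorem}

\begin{proof}
Put $\delta_0=\eta/(1-\eta)$. For (\ref{eq:bup}), take $H,P,S$ from Lemma \ref{lem:local}. We may replace $F$ by $F\cap H$, since the atoms of states in $H$ lie in $H$. We claim that $F$ meets $S$. If not, then $F=\{\omega\}$ and $\omega\notin S$, while $p^i_\omega(\{\omega\})>0$ for both $i$. By Lemma \ref{lem:local}(i), each $m_i(\omega)$ then misses $S$ and so equals $\{\omega\}$. This gives $H=\{\omega\}$, which is impossible because $S\subseteq H$ is nonempty.

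Let $F'=F\cap S$ and $s\in F'$. Then $P(F'\mid m_i(s))=p^i_s(F)\ge1-\eta$. Under $p^i_s$, the events $A^0\cap B^0$ and $\{t:p^i_t(E)=p^i_s(E)\}$ have probabilities summing to at least $1-\eta+r>1$. They therefore meet, and $p^i_s(E)=q_i$. It follows that:
\[
P(E\mid F'\cap m_i(s))\le\frac{q_i}{1-\eta},\qquad 1-P(E\mid F'\cap m_i(s))\le\frac{1-q_i}{1-\eta}.
\]
By Lemma \ref{lem:diagram}, we obtain two $\frac{r-\eta}{1-\eta}$-diagrams with mean $P(E\mid F')$ and posteriors in the intervals $[\frac{q_i-\eta}{1-\eta},\frac{q_i}{1-\eta}]$. Each interval has length $\delta_0$, so Lemma \ref{lem:upper} gives:
\[
\frac{|q_A-q_B|-\eta}{1-\eta}\le D\Bigl(\frac{r-\eta}{1-\eta},\,2\delta_0\Bigr).
\]
This rearranges to (\ref{eq:bup}).

For (\ref{eq:blow}), put $r'=r/(1-\eta)\in(0,1)$. Run the construction in Theorem \ref{thm:main} with $r'$ in place of $r$, with $\delta_A=\delta_B=\delta_0$, and with towers of large width $a$. It gives intervals $J_A,J_B$ of length $\delta_0$ with $\min J_B-\max J_A$ as close as we like to $D(r',2\delta_0)$. Call the resulting state space $F$. We will add states that make each agent's probability of $E$ constant on $F$.

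Let $M_j$ and $g_j$ be the mass and posterior of an atom in layer $j$ of Alice's tower, and put:
\[
e_j=(\max J_A-g_j)M_j,\qquad e'_j=(g_j-\min J_A)M_j,\qquad e_{-1}=e'_{-1}=0.
\]
As $a\to\infty$, each $g_j$ converges to an interior point of $J_A$, and $M_j/M_{j-1}\to\infty$ for $j\ge1$ by (\ref{eq:tower}). The number of layers is fixed, so both sequences are strictly increasing for large $a$. For each $j$, add a state $z_j\in E$ of mass $e_j-e_{j-1}$ and a state $z'_j\notin E$ of mass $e'_j-e'_{j-1}$. Enlarge each of Alice's atoms in layer $j$ by $z_0,z'_0,\dots,z_j,z'_j$. Do the same for Bob, with a separate set of new states. At every new state, let both agents' atoms be the singleton.

We still have $s\in m_i(s)$, and $m_i(t)\subseteq m_i(s)$ for $t\in m_i(s)$. So the nonempty unions of these sets form a conditioning family with precisely these atoms. Normalize the masses to get a full-support common prior.

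An enlarged atom in Alice's layer $j$ has unnormalized mass $(1+\delta_0)M_j=M_j/(1-\eta)$, of which $M_j\max J_A$ lies in $E$. The same holds for Bob. Thus, at every state of $F$, agent $i$ assigns probability $1-\eta$ to $F$ and probability $q_i=(1-\eta)\max J_i$ to $E$. She also assigns probability at least $(1-\eta)r'=r$ to the states that have her current atom. Reflection at the new states is immediate. So the model satisfies $r$-reflection, and $q_A,q_B$ are common $(1-\eta)$-belief on $F$. Finally:
\[
q_B-q_A=\eta+(1-\eta)(\min J_B-\max J_A).
\]
This approaches $\eta+(1-\eta)D(r',2\delta_0)$, which is the right-hand side of (\ref{eq:blow}). The statements about $\eta\downarrow0$ follow by comparing the two bounds.
\end{proof}

At $r=1$, inequality (\ref{eq:bup}) is Neeman's bound $1-p$.
\vspace{0.1in}

\noindent\textbf{5.2 Common Knowledge} In Theorems \ref{thm:main} and \ref{thm:finite}, $1$-closedness serves only to establish $m(\omega)\subseteq A^0\cap B^0$. This inclusion is what it means for the intervals to be common knowledge. Both theorems therefore hold for common knowledge with $1$-closedness dropped. Since our examples have full-support common priors, the bounds are also sharp in the finite reflexive and transitive structures of Samet (1990) and Geanakoplos (1989).

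Yang and Brandenburger (2026, Section 5.3) also ask whether their Theorem 4 needs certainty reflection. That theorem says that, for $1$-closed CPSs, a true and commonly certain event is common knowledge. Here too reflection can be dropped. Take $I_A=I_B=\{1\}$, $J=C^\infty\cap E$, and $s\in J$. For each $n$, the set $m_A(s)\cap E\cap B^n$ contains $s$ and has $p^A_s$-probability $1$. By $1$-closedness, it equals $m_A(s)$. Hence every $t\in m_A(s)$ satisfies $t\in m_A(t)\subseteq E\cap B^n$ for all $n$. This puts $t$ in $A^0$ and in every $C_A(B^n)$, and so in $J$. By symmetry, $J$ belongs to both conditioning families. Thus $m(s)\subseteq J\subseteq E\cap A^0\cap B^0$, as required.
\vspace{0.1in}

\noindent\textbf{5.3 Open Questions} Theorem \ref{thm:finite} gives the exact worst case for short intervals, and Theorem \ref{thm:main} gives it for models of unrestricted size. We have not determined it for long intervals with a fixed number of atoms. Likewise, the bounds in Theorem \ref{thm:belief} agree to leading order as $\eta\downarrow0$, but they do not determine $\Delta(r,\eta)$ for fixed $\eta$ and $0<r<1$.

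\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

This appendix proves Theorems \ref{thm:finite} and \ref{thm:growth}. Write $K_n=1+2\Lambda_n$.

For a finite poset $R$, let $Z_R(t)=\sum_C t^{|C|}$, where $C$ runs over the chains of $R$, including the empty chain. Given a finite poset $X$, put $c(x)=Z_{X_{>x}}(-1)$. (By Philip Hall's formula, this is minus the M\"obius function from $x$ to an added top element.) Sorting the nonempty chains above $y$ by their least element gives $c(y)=1-\sum_{x>y}c(x)$. Thus $\sum_{x\ge y}c(x)=1$ for every $y$. For positive weights $w$, any real values $f$, and any real $q$, the quantities in (\ref{eq:g}) therefore satisfy:
\begin{equation}\label{eq:mobius}
(\pi-q)\sum_x w(x)=\sum_x c(x)M(x)\bigl(g(x)-q\bigr).
\end{equation}
The problem is to bound the coefficients on the right.

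\begin{lemma}\label{lem:extremal}
Let $X$ be a poset with at most $n$ elements, and let $w$ be positive weights with $w(x)\ge rM(x)$ for all $x$. Then:
\begin{equation}\label{eq:extremal}
\sum_x|c(x)|M(x)\le K_n\sum_x w(x).
\end{equation}
For $0<r<1$, equality holds for some tower with $n$ elements.
\end{lemma}

\begin{proof}
If $r=1$, then $X$ is an antichain, $c\equiv1$, $M=w$, and $K_n=1$. So assume $r<1$, and put $\rho=r/(1-r)$. Note that $b_a=(a-1)/(1+\rho a)$.

\emph{Step 1: Reduction to extreme weights.} The hypothesis says that the slacks $s(x)=w(x)-\rho\sum_{y<x}w(y)$ are nonnegative. The slacks determine the weights, linearly, by recursion up the poset. Hence $w=\sum_z s(z)w^z$, where $w^z$ has slack $1$ at $z$ and slack $0$ elsewhere. Since $c$ depends only on the order, both sides of (\ref{eq:extremal}) are linear in $w$. It suffices to prove the inequality for each $w^z$.

Fix $z$ and let $Q=X_{>z}$. The recursion gives $w^z(z)=1$ and $w^z(x)=\rho Z_{Q_{<x}}(\rho)$ for $x\in Q$, with $w^z=0$ elsewhere. The total weight is $Z_Q(\rho)$. The corresponding $M$ equals $1$ at $z$, equals $(1+\rho)Z_{Q_{<x}}(\rho)$ at $x\in Q$, and vanishes elsewhere. We must therefore show that:
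\begin{equation}\label{eq:chains}
|Z_Q(-1)|+(1+\rho)\sum_{x\in Q}Z_{Q_{<x}}(\rho)\,|Z_{Q_{>x}}(-1)|\le K_nZ_Q(\rho).
\end{equation}

\emph{Step 2: Symmetrization.} For a nonnegative vector $\mathbf a=(a_x)_{x\in Q}$ and $R\subseteq Q$, let:
\[
Z_R(t;\mathbf a)=\sum_{C\text{ a chain of }R}t^{|C|}\prod_{x\in C}a_x.
\]
Define:
\[
N(\mathbf a)=|Z_Q(-1;\mathbf a)|+(1+\rho)\sum_{x\in Q}\bigl|a_xZ_{Q_{<x}}(\rho;\mathbf a)Z_{Q_{>x}}(-1;\mathbf a)\bigr|,
\qquad \Phi(\mathbf a)=N(\mathbf a)-K_nZ_Q(\rho;\mathbf a).
\]
Inequality (\ref{eq:chains}) is the statement $\Phi(1,\dots,1)\le0$.

Each polynomial inside an absolute value is a linear combination of squarefree monomials indexed by chains of $Q$, and so is $Z_Q(\rho;\mathbf a)$. Suppose $x$ and $y$ are incomparable and $a_x,a_y>0$. No such monomial contains both $a_x$ and $a_y$. All these polynomials are therefore affine along the segment on which $a_x+a_y$ and the other coordinates are held fixed. So $\Phi$ is convex along this segment, and moving to one of its two endpoints does not decrease $\Phi$.

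This move keeps an integer vector integral, preserves its sum, and shrinks its support. Start from $(1,\dots,1)$ and repeat the move as long as possible. We reach an integer vector $\mathbf a$ with sum $|Q|$ and $\Phi(\mathbf a)\ge\Phi(1,\dots,1)$, whose support is a chain.

\emph{Step 3: Evaluation on a chain.} List the positive coordinates of $\mathbf a$ from bottom to top as $a_1,\dots,a_k$, with $k=0$ if $Q$ is empty. For $0\le j\le k$, put:
\[
W_j=\prod_{l=1}^j(1+\rho a_l),\qquad
N_j=\prod_{l=1}^j(a_l-1)+(1+\rho)\sum_{h=1}^j a_hW_{h-1}\prod_{l=h+1}^j(a_l-1).
\]
Then $Z_Q(\rho;\mathbf a)=W_k$ and $N(\mathbf a)=N_k$. We have $N_0=W_0=1$ and:
\[
N_j=(a_j-1)N_{j-1}+(1+\rho)a_jW_{j-1}.
\]
Writing $N_j/W_j=1+2\ell_j$, this becomes $\ell_0=0$ and $\ell_j=b_{a_j}(1+\ell_{j-1})$. By (\ref{eq:rec}) and induction, $\ell_k\le\Lambda_{1+|Q|}\le\Lambda_n$. Hence $\Phi(\mathbf a)\le0$, which proves (\ref{eq:extremal}).

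For equality, follow the maximizers in (\ref{eq:rec}) to get $a_1,\dots,a_k$ with sum $n-1$ and $\ell_k=\Lambda_n$. Take the tower with widths $1,a_1,\dots,a_k$. On its layer $j$ we have $c=\prod_{l>j}(1-a_l)$. By (\ref{eq:tower}), the left-hand side of (\ref{eq:extremal}) is $N_k$ and the total weight is $W_k$. Their ratio is $K_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Equation (\ref{eq:mobius}) and Lemma \ref{lem:extremal} give, for any real values on a weighted poset as in that lemma:
\begin{equation}\label{eq:condition}
|\pi-q|\le K_n\max_x|g(x)-q|.
\end{equation}
By Lemmas \ref{lem:local} and \ref{lem:diagram}, agent $i$ has an $r_i$-diagram with at most $n_i$ elements, mean $P(E)$, and posteriors in $I_i$. Apply (\ref{eq:condition}) with $q$ the midpoint of $I_i$. The distance from $P(E)$ to $I_i$ is then at most $(K_{n_i}-1)\delta_i/2=\Lambda_{n_i}(r_i)\delta_i$. Summing over the two agents proves (\ref{eq:finite}).

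For equality, consider one agent and drop the subscript. The hypothesis is $K_n\delta\le r/3$. We construct an $r$-diagram with at most $n$ elements, mean $1/2$, and posteriors in an interval of length $\delta$ whose right endpoint is $1/2-\Lambda_n\delta$. If $r=1$, one element suffices. Otherwise, take the extremal tower of Lemma \ref{lem:extremal}, and prescribe:
\[
q=\frac12-\frac{K_n\delta}2,\qquad g(x)=q+\frac\delta2\sgn c(x).
\]
The triangular system (\ref{eq:g}) determines real values $f$ with these posteriors. By (\ref{eq:mobius}), the mean is $q+K_n\delta/2=1/2$. The posteriors lie in $[q-\delta/2,q+\delta/2]$, which has the desired right endpoint.

It remains to check that $f$ takes values in $[0,1]$. Applying (\ref{eq:condition}) to the layers below layer $j\ge1$ gives $|u_{j-1}-q|\le K_n\delta/2$. By (\ref{eq:tower}), for $x$ in layer $j$:
\[
|f(x)-q|\le\frac{\delta/2+K_n\delta/2}{r}\le\frac{K_n\delta}{r}.
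\]
The same bound holds on layer $0$, where $f=g$. Thus $|f(x)-1/2|\le3K_n\delta/(2r)\le1/2$.

Use this diagram for Alice. For Bob, use the corresponding diagram with $1-f$ in place of $f$. Lemma \ref{lem:realize} then gives equality in (\ref{eq:finite}). Giving one agent a single atom and an interval of length $0$ shows that the other's coefficient is optimal when her $r_i$ is positive. Optimality at $r_i=0$ follows from the continuity of $\Lambda_n$ in $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
For Part (i), put $t=(1-r)/r<1$. We have $b_a\le t$, and $b_a\to t$ as $a\to\infty$. Induction gives $\Lambda_n\le t/(1-t)$, so the nondecreasing sequence $\Lambda_n$ has a limit $L\le t/(1-t)$. By (\ref{eq:rec}), $L\ge b_a(1+L)$ for every $a$. Hence $L=t/(1-t)=(1-r)/(2r-1)$.

For Part (ii), the recursion reads $K_1=1$ and $K_n=\max_a\phi_a(K_{n-a})$, where:
\[
\phi_a(K)=\frac{(a-1)K+2a}{a+1}.
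\]
If $K'=\phi_a(K)$ and $d=K'-K$, then $K'+K=a(2-d)$. So:
\[
(K')^2-K^2=a\,d(2-d)\le a.
\]
Induction gives $K_n^2\le n$. Also, $\phi_{2k+1}(k)=k+1$, so induction on $k$ gives $K_{k^2}=k$. Monotonicity in $n$ gives the lower bound.

For Part (iii), we have $b_a>1$ for large $a$ and $b_a\le a$ for all $a$. So $b_a^{1/a}$ attains a maximum $\lambda>1$, say at $a^*$. Unrolling (\ref{eq:rec}) gives:
\[
\Lambda_n=\max_{a_1+\dots+a_k=n-1}\ \sum_{j=1}^k b_{a_1}\cdots b_{a_j},
\]
where the maximum is over all $k$ and all positive integers $a_1,\dots,a_k$. The $j$th term is at most $\lambda^{a_1+\dots+a_j}$, and these exponents are distinct integers less than $n$. Thus $\Lambda_n\le\lambda^n/(\lambda-1)$. Taking every $a_j=a^*$ gives $\Lambda_{1+ka^*}\ge\lambda^{ka^*}$ for $k\ge1$. By monotonicity, $\Lambda_n\ge\lambda^{n-a^*}$ for all $n>a^*$.
\end{proof}

\section*{References}
\small
\begin{description}[font=\normalfont,itemsep=0pt]
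\item Aumann, R. (1976), ``Agreeing to Disagree,'' \emph{Annals of Statistics}, 4, 1236--1239.
\item Geanakoplos, J. (1989, 2021), ``Game Theory Without Partitions, and Applications to Speculation and Consensus,'' Cowles Foundation Discussion Paper 914; \emph{B.E. Journal of Theoretical Economics}, 21.
\item Kozlov, D. (1999), ``Maximizing the M\"obius Function of a Poset and the Sum of the Betti Numbers of the Order Complex,'' \emph{Combinatorica}, 19, 533--548.
\item Monderer, D., and D. Samet (1989), ``Approximating Common Knowledge with Common Beliefs,'' \emph{Games and Economic Behavior}, 1, 170--190.
\item Motzkin, T., and E. Straus (1965), ``Maxima for Graphs and a New Proof of a Theorem of Tur\'an,'' \emph{Canadian Journal of Mathematics}, 17, 533--540.
\item Neeman, Z. (1996), ``Approximating Agreeing to Disagree Results with Common $p$-Beliefs,'' \emph{Games and Economic Behavior}, 12, 162--164.
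\item Pacuit, E., and L. Yang (2025), ``Common $p$-Belief with Plausibility Measures: Extended Abstract,'' arXiv:2511.22372.
\item Pawlowitsch, C., S. Schrott, and D. Toneian (2026), ``Delta-Epsilon-Common Knowledge and Quantitative Agreement Theorems,'' arXiv:2606.11902.
\item R\'enyi, A. (1955), ``On a New Axiomatic Theory of Probability,'' \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 6, 285--335.
\item Rubinstein, A., and A. Wolinsky (1990), ``On the Logic of `Agreeing to Disagree' Type Results,'' \emph{Journal of Economic Theory}, 51, 184--193.
\item Samet, D. (1990), ``Ignoring Ignorance and Agreeing to Disagree,'' \emph{Journal of Economic Theory}, 52, 190--207.
\item Schipper, B. (2026), ``Aumann Meets Spohn in the Tropics: Agreement and Speculation with Ranking Functions,'' arXiv:2612.31864.
\item Varah, J. (1975), ``A Lower Bound for the Smallest Singular Value of a Matrix,'' \emph{Linear Algebra and Its Applications}, 11, 3--5.
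\item Yang, E., and A. Brandenburger (2026), ``Conditional Probability Spaces and the Structure of Agreement,'' arXiv:2605.30017.
\item Ziegler, G. (1991), ``Posets with Maximal M\"obius Function,'' \emph{Journal of Combinatorial Theory, Series A}, 56, 203--222.
\item Zykov, A. (1949), ``On Some Properties of Linear Complexes,'' \emph{Matematicheskii Sbornik}, 24, 163--188.
\end{description}

\end{document}
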